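# A Short Proof of Ratio 5/3 for Minimum-Cost 2-Edge-Connectivity Augmentation of Trees with Constant Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Tree Augmentation problem we are given a tree $T$ on $n$ nodes and a set of additional edges with nonnegative costs. The goal is to make $T$ 2-edge-connected by adding a cheapest subset of these edges. Cohen and Nutov obtained approximation ratio $1+\ln 2$ in time $n^{3^h}\cdot poly(n)$, where $h$ is the radius of $T$. We give a short elementary proof of their theorem, which yields ratio $5/3$ in time $n^{2h^2}\cdot poly(n)$. The algorithm returns the cheaper of two solutions, one found by enumeration and the other by the local-ratio method. The proof is self-contained and does not decompose an optimal solution into components.

## 1 Introduction

This paper concerns the following problem.

> **Tree Augmentation**
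> *Instance:* A tree $T$ on a node set $V$, and a set $E$ of additional edges on $V$, called *links*, with costs $c(f)\ge 0$.
> *Objective:* Choose $F\subseteq E$ of least total cost so that $T\cup F$ is 2-edge-connected.

Frederickson and JáJá [8] showed that the problem is NP-hard already for trees of radius 2, and gave a 2-approximation algorithm. Cohen and Nutov [6] achieved ratio $1+\ln 2$ in time $n^{3^h}\cdot poly(n)$, where $n=|V|$ and $h$ is the radius of $T$. Their proof first closes the link set under taking subpaths, and uses a minimum-cost arborescence to find a 2-approximate solution made of disjoint vertical paths. A decomposition lemma, proved through an auxiliary digraph, then partitions an optimal solution into small components so that each of these paths is covered by a single component. Finally, a relative greedy algorithm exchanges paths for components.

Traub and Zenklusen removed the restriction on the radius, obtaining ratio $1+\ln 2+\varepsilon$ [11] and then $3/2+\varepsilon$ [12] in polynomial time. Both results use a stronger decomposition theorem, together with a dynamic program that finds components. Cohen-Addad, Drygala, Klein and Svensson [7] reached ratio $1.49$ by randomized rounding of a strong LP-relaxation. Alimi, Byrka and Mömke [2] showed that the standard LP-relaxation has integrality gap below $1.86$.

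We prove the theorem of [6] in the following stronger form.

**Theorem.** *There is a deterministic algorithm that finds a $5/3$-approximate solution to* Tree Augmentation *in time $n^{2h^2}\cdot poly(n)$, where $n=|V|$ and $h$ is the radius of $T$. In particular, it achieves ratio $1+\ln 2$ in time $n^{3^h}\cdot poly(n)$, which is polynomial when the radius is bounded by a constant.*

The second statement follows from the first, since $5/3<1+\ln 2$ and $2h^2\le 3^h$ for every integer $h\ge1$. These bounds also follow from [12], so our contribution is the proof. In place of the decomposition, we mark fewer than $h$ links of an optimal solution at each node. If the marked links carry at least a third of the optimal cost, then plain enumeration gives ratio $5/3$. Otherwise, a local-ratio algorithm that looks at one link at a time does.

Several ingredients come from earlier work, although we prove everything we use. Our edge prices are the classical greedy dual solution for covering a tree by vertical paths; see Hoffman, Kolen and Sakarovitch [9]. The local-ratio method is due to Bar-Yehuda and Even [4], and we use its stack form [3]. Lowering two weights at a time and undoing the steps in reverse follows the Steiner tree algorithm of Berman and Ramaiyer [5]. Fact 1 below underlies the rounding algorithms of Iglesias and Ravi [10] and of [2]. Balancing two algorithms that do well on complementary classes of links is the approach of Adjiashvili [1] and of [7]. Our marking rule was suggested by an observation in [6]: a link is tied to higher links only through the vertical path that passes over its highest node.

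## 2 Proof of the Theorem

We identify $T$ with its edge set, and "edge" always means an edge of $T$. For a link $f$, let $T_f$ be the path in $T$ between its ends. We say that $f$ *covers* the edges of $T_f$. A link set is feasible exactly when it is a *cover*, namely, when it covers every edge. We assume that a cover exists, and fix an optimal one $F^*$, of cost $\mathsf{opt}$. After deleting loops and all but the cheapest of any parallel links, we have $|E|<n^2$.

Root $T$ at a center, so that every node has depth at most $h$. The edges *above* a node are those on its path to the root, and the edges above an edge are those above its upper end. The *apex* of a link $f$ is the highest node of $T_f$. It splits $T_f$ into two downward paths, the *arms* of $f$, one of which may be empty.

### 2.1 An enumeration algorithm

**Definition 1.** *A set $D$ of links is* sparse *if every node $v$ is the apex of at most $\mathrm{depth}(v)$ links of $D$.*

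**Lemma 1.** *In time $n^{2h^2}\cdot poly(n)$ one can compute a cover whose cost is at most $2\,\mathsf{opt}-c(D)$ for every sparse $D\subseteq F^*$.*

*Proof.* A *plan* places a set $S_e$ of at most $h$ links at each edge $e$, so that every edge is covered by a link placed at it or above it. Its cost is $\sum_e c(S_e)$, and its links form a cover of no greater cost. We return the links of a cheapest plan.

To find one, start at each edge $e$ incident to the root. Try every set $S_e$ that, together with the links placed above $e$, covers $e$. For each choice, recurse on the child edges of $e$, whose subproblems are independent, and keep the cheapest outcome. There are at most $(|E|+1)^h\le n^{2h}$ choices for $S_e$, and the recursion has depth at most $h$. Hence at most $n^{2h^2}$ trials are made at each edge.

It remains to exhibit a cheap plan. Place each link of $D$ at the edge just above its apex. By sparsity this apex is not the root, and since an apex has depth at most $h-1$, each edge receives at most $h-1$ links. Now scan the edges top-down. Whenever $e$ is not covered by a link placed at it or above it, place at $e$ one link of $F^*$ that covers $e$. The scan never uses a link of $D$, since such a link is already placed above all the edges it covers. It uses any other link at most once on each arm. Thus the plan costs at most $c(D)+2c(F^*\setminus D)=2\,\mathsf{opt}-c(D)$. □

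### 2.2 Algorithm for Tree Augmentation

The next statement, proved in Section 2.3, complements Lemma 1.

**Lemma 2.** *In polynomial time one can compute a cover whose cost is at most $\frac12\left(3\,\mathsf{opt}+c(D)\right)$ for some sparse $D\subseteq F^*$.*

Our algorithm returns the cheaper of the covers of Lemmas 1 and 2. Let $D$ be as in Lemma 2. If $c(D)\ge\mathsf{opt}/3$ then the first cover costs at most $\frac53\mathsf{opt}$, and otherwise the second does. This gives the Theorem.

### 2.3 Proof of Lemma 2

We first give each edge $e$ a *price* $y(e)$, and write $y(X)=\sum_{e\in X}y(e)$. Start with $y=0$ and scan the edges bottom-up. Raise $y(e)$, possibly by zero, until some link $f_e$ has an arm through $e$ of total price $c(f_e)$. Let $Q_e$ be the part of this arm consisting of $e$ and the edges below it. At this moment the edges above $e$ have price zero, and the prices on $Q_e$ are final. So at the end,

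$$y(Q_e)=c(f_e)\ \text{ for every edge } e,\qquad y(A)\le c(f)\ \text{ for every arm } A \text{ of every link } f. \tag{1}$$

In particular $y(T_f)\le 2c(f)$ for every link $f$, and summing over $F^*$ gives $y(T)\le 2\,\mathsf{opt}$.

We regard the prices on $Q_e$ as reserved to pay for $f_e$, in case $e$ is left uncovered. Buying a link cancels the reservations of the edges that it covers.

**Definition 2.** *The set of edges* released *by a link $f$ is*

$$R_f=T\setminus\bigcup_{e\in T\setminus T_f}Q_e\ .$$

*For $K\subseteq E$ let $R(K)=\bigcup_{f\in K}R_f$.*

Note that $R_f\subseteq T_f$, because $e\in Q_e$. We will prove the following two statements.

**Lemma 3.** *There is a sparse $D\subseteq F^*$ that covers every edge outside $R(F^*)$.*

**Lemma 4.** *In polynomial time one can compute edge weights $0\le z\le y$ with $z(R_f)\le c(f)$ for every link $f$, and a cover of cost at most $\frac12\left(y(T)+z(T)\right)$.*

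For these $D$ and $z$ we have

$$z(T)\le\sum_{f\in D}y(T_f)+\sum_{f\in F^*\setminus D}z(R_f)\le 2c(D)+c(F^*\setminus D)=\mathsf{opt}+c(D)\ .$$

As $y(T)\le2\,\mathsf{opt}$, the cover of Lemma 4 satisfies Lemma 2.

*Proof of Lemma 3.* Consider every pair $(v,e)$ in which $v$ is the apex of some link of $F^*$ and $e$ is an edge above $v$. Among the links of $F^*$ with apex $v$, mark one that covers the most edges of $Q_e$. The set $D$ of marked links is sparse, since there are $\mathrm{depth}(v)$ edges above $v$.

Let $x\notin R(F^*)$ be an edge, let $f\in F^*$ cover $x$, and let $v$ be the apex of $f$. Since $x\notin R_f$, we have $x\in Q_e$ for some $e\notin T_f$. The edge $e$ is above $x$ but not on $T_f$, so it is above $v$. Every link with apex $v$ meets $Q_e$ in a possibly empty path going down from $v$, and these paths are nested. Hence the link marked for $(v,e)$ covers $T_f\cap Q_e$, which contains $x$. □

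For Lemma 4 we need the following fact. It holds because both apexes lie on the path from $x$ to the root.

**Fact 1.** *Let $f,g$ be links such that the apex of $g$ is no deeper than that of $f$. If $g$ covers an edge $x\in T_f$, then $g$ covers all edges of $T_f$ above $x$.*

*Proof of Lemma 4.* Start with $w\leftarrow y$, $K\leftarrow\emptyset$ and an empty stack, and run three phases.

> **Phase 1.** For each link $f$, deepest apex first, repeat while $w(R_f)>c(f)$:
> - On each arm of $f$ take the highest edge of $R_f$ with positive weight $w$. Call these edges $a,b$.
> - Let $\delta=\min\{w(a),\,w(b),\,w(R_f)-c(f)\}$.
> - Subtract $\delta$ from $w(a)$ and $w(b)$, and push $(f,a,b,\delta)$.
>
> **Phase 2.** Set $z\leftarrow w$. While the stack is not empty:
> - Pop $(f,a,b,\delta)$, and add $\delta$ back to $w(a)$ and $w(b)$.
> - If $K$ covers neither $a$ nor $b$, add $f$ to $K$.
>
> **Phase 3.** Set $F\leftarrow K$. Scan the edges top-down, adding $f_e$ to $F$ whenever $F$ does not cover $e$. Return $F$.

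In Phase 1 we always have $0\le w\le y$, so by (1) each arm of $f$ has weight at most $c(f)$. Thus $w(R_f)>c(f)$ implies that both $a$ and $b$ exist. Each iteration either brings a weight to zero or is the last one for $f$, so there are at most $n+|E|$ iterations. Weights only decrease in this phase, hence $z(R_f)\le c(f)$ for every link $f$.

In Phase 2 we track the quantity

$$\Phi=c(K)+w(T\setminus R(K))\ ,$$

which starts at $z(T)$. We claim that processing $(f,a,b,\delta)$ increases $\Phi$ by at most $\delta$. Adding $\delta$ back restores the weights with which $a,b,\delta$ were chosen. By the order of the stack, Fact 1 applies to $f$ and every $g\in K$. There are two cases.

- *Some $g\in K$ covers one of $a,b$, say $a$.* Let $e$ be any edge with $a\in Q_e$. Then $e\in T_f$ because $a\in R_f$, and $e$ equals $a$ or is above it. By Fact 1, $g$ covers $e$. Hence $a\in R_g$, and only the increase of $w(b)$ can affect $\Phi$.
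- *$K$ covers neither $a$ nor $b$.* Restoring the weights increases $\Phi$ by $2\delta$. By Fact 1 and the choice of $a,b$, no edge of $R_f$ with positive weight is covered by $K$, so none lies in $R(K)$. Adding $f$ to $K$ therefore decreases $\Phi$ by $w(R_f)-c(f)\ge\delta$.

This proves the claim. The values $\delta$ sum to $\frac12(y(T)-z(T))$, and Phase 2 ends with $w=y$. Consequently,

$$c(K)+y(T\setminus R(K))\le z(T)+\tfrac12\left(y(T)-z(T)\right)=\tfrac12\left(y(T)+z(T)\right). \tag{2}$$

Phase 3 produces a cover. Consider the edges $e$ for which it adds $f_e$, at cost $y(Q_e)$. No link of $K$ covers such an edge, so $Q_e$ is disjoint from $R(K)$ by Definition 2. These paths $Q_e$ are also pairwise edge-disjoint: if two of them shared an edge, then the top edge of the later one would lie on the earlier one, and would already be covered. Thus Phase 3 adds cost at most $y(T\setminus R(K))$, and (2) gives the lemma. □

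This completes the proof of Lemma 2, and hence of the Theorem.
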